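# Prediction-Powered E-Values by a Change of Coins

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered e-values test a hypothesis about costly labels while collecting only a random subset of them. The main theorem of Csillag, Struchiner and Goedert says that this construction preserves e-values, test supermartingales and e-processes. We derive all three claims from one elementary identity: in expectation, debiasing the e-value is the same as leaving it alone and changing the bias of the coins that select the labels. The proof uses no backward induction and no theorem about martingales or optimal stopping. It covers stopping rules that depend on which labels were collected, where the original argument has a gap. The same calculation expresses the loss of power as a sum of Kullback–Leibler divergences.

## 1. Introduction

In many studies, covariates are plentiful and labels are expensive. Prediction-powered inference (Angelopoulos et al., 2023) fills in the missing labels with a model, and uses the collected ones to remove the resulting bias. In active statistical inference (Zrnic & Candès, 2024), a coin toss decides whether each label is collected, and the correction is an augmented inverse-probability weight (Robins et al., 1994).

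E-values suit this setting because they can allow the analyst to stop once the evidence suffices (Ramdas et al., 2023). Xu et al. (2024) built test supermartingales from actively collected labels for the purpose of risk control. Csillag et al. (2025) gave a general construction, which debiases each factor of an e-value in product form. Their Theorem 2.1, on which their other validity guarantees rest, is the subject of this paper. Our numbering and comments refer to their arXiv version of February 2025.

Theirs is the only earlier argument we know for the whole theorem. It has four parts: an induction for nonnegativity, a backward induction on conditional means of partial products, a separate supermartingale calculation, and a conditioning on the value of the stopping time. The last part fails when the stopping time depends on the coins (Section 3.1). This case matters, since it includes the rule of stopping when the prediction-powered e-value first reaches $1/\alpha$.

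The difficulty is that the factors of an e-process need not have conditional mean at most one. A standard remedy is to dominate the process by a supermartingale, its Snell envelope (Ramdas et al., 2020). Tavyrikov et al. (2026, Section B.1), for example, use it to carry an e-process into a larger filtration. That route brings in optimal stopping theory, which turns out to be unnecessary here. We observe that **the prediction-powered e-value is the original e-value times a likelihood ratio for the coins**. Absorbing this ratio changes the coins and leaves the law of the data intact, so each hypothesis on the original e-value can be applied directly.

Both of our tools are familiar. Reading a nonnegative unbiased estimator as a change of measure on its auxiliary randomness is the idea behind pseudo-marginal Monte Carlo (Andrieu & Roberts, 2009). Fixing an independent seed to turn a randomized stopping time into an ordinary one is classical, and Ramdas (2026, Theorem 4.1) does so for e-processes with random initial capital. What we add is the explicit change of coins that makes this second argument apply to adaptively collected labels.

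**Our contributions**

1. We give a short, self-contained proof of the full validity theorem, in which each claim follows in one line from a common identity.
2. We obtain from the same calculation an exact formula for the loss in expected log-growth.
3. We give two small examples. One locates the gap in the earlier argument, and the other shows that a restriction in the earlier setup cannot be dropped.

## 2. A General Argument

We begin with hypothesis testing, and then note the consequences for other procedures. Proofs of the numbered results are in Appendix A.

### 2.1 Hypothesis testing

Let $Z=(Z_i)_{i\ge1}$ be a data stream, where $Z_i=(X_i,Y_i)$ consists of a cheap covariate and a costly label. The null $H_0$ is any set of laws for $Z$, with no independence assumed. The base process is

$$E_n=\prod_{i=1}^n e_i(Y_i),\qquad E_0=1.$$

As in Csillag et al. (2025), the function $e_i$ is determined by the earlier samples $Z_{1:i-1}$ alone, and takes values in a predictable interval $[a_i,b_i]$ with $a_i>0$.

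The label $Y_i$ is collected when a coin $\xi_i\in\{0,1\}$ equals one. The analyst chooses a model $\mu_i$ and a collection rule $\pi_i$ with values in $[1-a_i/b_i,1]$. Both may be arbitrary measurable functions of the history $(Z_{1:i-1},\xi_{1:i-1})$. We abbreviate

$$p_i=\pi_i(X_i),\qquad m_i=e_i(\mu_i(X_i)).$$

Each coin is a fresh $\mathrm{Bern}(p_i)$ draw. That is, $\xi_i=\mathbf 1\{U_i\le p_i\}$, where $U=(U_i)_{i\ge1}$ is a sequence of independent uniform variables on $(0,1)$, independent of $Z$. The prediction-powered process is

$$E^{\mathrm{ppi}}_n=\prod_{i=1}^n e_i^{\mathrm{ppi}},\qquad e_i^{\mathrm{ppi}}=m_i+\bigl(e_i(Y_i)-m_i\bigr)\frac{\xi_i}{p_i}.\tag{1}$$

If $p_i=0$, then $a_i=b_i$ and $e_i(Y_i)=m_i$, and we read the correction term as zero.

We work on the space of sequences $(Z,\xi)$, with the filtrations

$$\mathcal D_n=\sigma(Z_{1:n}),\qquad \mathcal F_n=\sigma(Z_{1:n},\xi_{1:n}).$$

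An *e-value* is a nonnegative variable with mean at most one. A *test supermartingale* is a nonnegative supermartingale with initial mean at most one. An *e-process* is a nonnegative adapted process with mean at most one at every almost surely finite stopping time. Each property is required under every law in $H_0$.

To see why the construction works, consider the ratio $e_i^{\mathrm{ppi}}/e_i(Y_i)$ as a function of the coin $\xi_i$. It is nonnegative and has mean one. It is therefore the likelihood ratio of another coin against $\mathrm{Bern}(p_i)$. The value at $\xi_i=0$ identifies the bias of that coin as

$$q_i=1-(1-p_i)\frac{m_i}{e_i(Y_i)}.\tag{2}$$

The analyst could not toss this coin, since its bias depends on the uncollected label $Y_i$. For the proof, it is enough that the bias does not depend on future data.

**Theorem 2.1** (Csillag et al., 2025, Theorem 2.1). *If $E_n$ is an e-value for $H_0$, then so is $E_n^{\mathrm{ppi}}$. Furthermore:*

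*(i) if $(E_n)$ is a test supermartingale in $(\mathcal D_n)$, then $(E_n^{\mathrm{ppi}})$ is a test supermartingale in $(\mathcal F_n)$;*

*(ii) if $(E_n)$ is an e-process in $(\mathcal D_n)$, then $(E_n^{\mathrm{ppi}})$ is an e-process in $(\mathcal F_n)$.*

The original statement does not distinguish the two filtrations. We assume each property in the smaller one and prove it in the larger one, which is the strongest combination. Part (i) also holds when the components depend on earlier coins (Appendix B).

The new coins also measure the power lost by skipping labels. Write $\mathrm{kl}(p\Vert q)$ for the Kullback–Leibler divergence of $\mathrm{Bern}(p)$ from $\mathrm{Bern}(q)$.

**Proposition 2.2.** *Under any law of the data,*

$$\mathbb E\left[\log\frac{E_n}{E_n^{\mathrm{ppi}}}\right]=\sum_{i=1}^n\mathbb E\bigl[\mathrm{kl}(p_i\Vert q_i)\bigr]\in[0,\infty].$$

*If $e_i$ is $L_i$-Lipschitz and $p_i\ge1-a_i/b_i+\epsilon_i$ with $\epsilon_i>0$, then*

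$$\mathrm{kl}(p_i\Vert q_i)\le\frac{L_i}{\epsilon_ib_i}\,\lVert Y_i-\mu_i(X_i)\rVert.$$

When the ratios $L_i/(\epsilon_ib_i)$ are uniformly bounded, this gives the growth bound of Csillag et al. (2025, Theorem 2.2), with the Wasserstein distance taken conditionally on $Y_i$, as it is in their proof.

### 2.2 From tests to confidence sets and other procedures

Suppose that each parameter value $\theta$ has a base e-value for the null $\theta^\star=\theta$. Let $C_n$ contain those $\theta$ whose prediction-powered e-value at time $n$ is below $1/\alpha$. Theorem 2.1 and Markov's inequality give $\mathbb P[\theta^\star\notin C_n]\le\alpha$.

For base e-processes, apply the same inequality at the first time that $\theta^\star\notin C_n$, truncated at $N$. Letting $N\to\infty$ gives

$$\mathbb P[\theta^\star\in C_n\text{ for all }n]\ge1-\alpha.$$

Likewise, any algorithm whose guarantee requires only that its inputs be e-values keeps that guarantee.

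### 2.3 Asymptotic e-values

The proof shows that $\mathbb E[E_n^{\mathrm{ppi}}]=\mathbb E[E_n]$ under every law of the data. Hence the condition $\limsup_n\mathbb E[E_n]\le1$ is preserved as well.

## 3. Case Studies

Our two examples share their first step. Under the null, the data are deterministic, with $Y_i=1$. Take $\mu_i\equiv0$, $e_1(y)=(1+y)/4$ for $y\in[0,1]$, and $p_1=1/2$. This is allowed, with $a_1=1/4$ and $b_1=1/2$, and it gives

$$E_1=\tfrac12,\qquad E_1^{\mathrm{ppi}}=\tfrac14+\tfrac12\xi_1,\qquad q_1=\tfrac34.$$

Set $p_i=1$ for $i\ge2$ and $e_i\equiv1$ for $i\ge3$. Only $e_2$ remains to be chosen.

### 3.1 Optional Stopping: A Rule That Sees the Coins

Let $e_2\equiv2$. The base process is $1,\frac12,1,1,\dots$, which is an e-process but not a supermartingale. At the stopping time $\tau=1+\xi_1$,

$$\mathbb E[E_\tau]=\tfrac12\cdot\tfrac12+\tfrac12\cdot1=\tfrac34,\qquad \mathbb E[E^{\mathrm{ppi}}_\tau]=\tfrac12\cdot\tfrac14+\tfrac12\cdot\tfrac32=\tfrac78.$$

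The earlier proof of (ii) concludes that these two means are equal. It relies on Lemma A.2 of that paper, which asserts unbiasedness conditionally on an arbitrary event. Here, conditionally on $\{\tau=1\}$, we have $E_1^{\mathrm{ppi}}=1/4$ and $E_1=1/2$.

Changing the coin restores equality. With bias $q_1=3/4$, the mean of $E_\tau$ is $\frac14\cdot\frac12+\frac34\cdot1=\frac78$.

### 3.2 Adaptive Betting: Components That See the Coins

Now let $e_2\equiv1+2\xi_1$, which violates the requirement that components depend only on earlier samples. Then $E_2=\frac12+\xi_1$ has mean one. The base process is even an e-process in $(\mathcal F_n)$, since every finite stopping time is either identically zero or satisfies $E_\tau\le E_2$. However,

$$\mathbb E[E_2^{\mathrm{ppi}}]=\tfrac12\cdot\tfrac14+\tfrac12\cdot\tfrac94=\tfrac54>1.$$

So that requirement cannot be dropped from the first claim of Theorem 2.1, or from (ii).

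## Impact Statement

This work is theoretical. It confirms the error guarantee of an existing method under stopping rules that arise in practice.

## A. Proofs

**Theorem A.1** (Theorem 2.1, restated). *If $E_n$ is an e-value, then so is $E_n^{\mathrm{ppi}}$. If $(E_n)$ is (i) a test supermartingale or (ii) an e-process in $(\mathcal D_n)$, then $(E_n^{\mathrm{ppi}})$ has the same property in $(\mathcal F_n)$.*

*Proof.* Fix a law of $Z$ in $H_0$. Since $0\le(1-p_i)m_i\le a_i\le e_i(Y_i)$, the number $q_i$ in (2) lies in $[0,1]$. By (1) and (2),

$$
\begin{aligned}
p_i\,e_i^{\mathrm{ppi}}&=q_i\,e_i(Y_i)&&\text{if }\xi_i=1,\\
(1-p_i)\,e_i^{\mathrm{ppi}}&=(1-q_i)\,e_i(Y_i)&&\text{if }\xi_i=0.
\end{aligned}\tag{3}
$$

In particular, $e_i^{\mathrm{ppi}}\ge0$ almost surely.

Let $\mathbb Q$ be the law of $(Z,\xi)$ when the coins are instead generated by $\xi_i=\mathbf 1\{U_i\le q_i\}$. This recursion is well defined because $q_i$ is a function of $(Z_{1:i},\xi_{1:i-1})$. Multiplying (3) along a string $s\in\{0,1\}^n$ of coin outcomes gives

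$$\mathbb P[\xi_{1:n}=s\mid Z]\;E_n^{\mathrm{ppi}}(Z,s)=\mathbb Q[\xi_{1:n}=s\mid Z]\;E_n(Z).$$

Multiply by $\mathbf 1_A(Z,s)$, sum over $s$ and average over $Z$ to obtain

$$\mathbb E\bigl[E_n^{\mathrm{ppi}}\mathbf 1_A\bigr]=\mathbb E_{\mathbb Q}\bigl[E_n\mathbf 1_A\bigr]\qquad\text{for all }A\in\mathcal F_n.\tag{4}$$

The data have the same law under $\mathbb P$ and $\mathbb Q$. Taking $A$ to be the whole space therefore gives $\mathbb E[E_n^{\mathrm{ppi}}]=\mathbb E[E_n]$, which proves the first claim.

Now fix the value of $U$ in the construction of $\mathbb Q$. The data keep their law, and each $\xi_{1:n}$ becomes a function of $Z_{1:n}$. Thus events in $\mathcal F_n$ become events in $\mathcal D_n$, and stopping times of $(\mathcal F_n)$ become stopping times of $(\mathcal D_n)$. Each inequality below is therefore the hypothesis on $(E_n)$, applied for fixed $U$ and then averaged over $U$.

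(i) For every $A\in\mathcal F_n$, by (4),

$$\mathbb E\bigl[E_{n+1}^{\mathrm{ppi}}\mathbf 1_A\bigr]=\mathbb E_{\mathbb Q}[E_{n+1}\mathbf 1_A]\le\mathbb E_{\mathbb Q}[E_n\mathbf 1_A]=\mathbb E\bigl[E_n^{\mathrm{ppi}}\mathbf 1_A\bigr].$$

(ii) For every bounded stopping time $\tau$ of $(\mathcal F_n)$, summing (4) over $n$ with $A=\{\tau=n\}$ gives

$$\mathbb E\bigl[E_\tau^{\mathrm{ppi}}\bigr]=\mathbb E_{\mathbb Q}[E_\tau]\le1.$$

For almost surely finite $\tau$, apply this to $\tau\wedge N$ and let $N\to\infty$, using Fatou's lemma. ∎

The remaining proof concerns power only.

*Proof of Proposition 2.2.* Condition on $(Z,\xi_{1:i-1})$. By (3), the ratio $r_i=e_i^{\mathrm{ppi}}/e_i(Y_i)$ equals $q_i/p_i$ with probability $p_i$, and $(1-q_i)/(1-p_i)$ otherwise. So $-\log r_i$ has conditional mean $\mathrm{kl}(p_i\Vert q_i)$. It is bounded below by the integrable variable $1-r_i$, so we may take expectations and sum over $i$. This proves the identity.

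For the bound, drop the index $i$ and write $v=e(Y)$. If $p=1$, then $q=1$ and the divergence vanishes. Otherwise $q<1$ and $qv=v-(1-p)m\ge\epsilon b$. Using $\log x\le x-1$, and then $(1-p)/m\le1/b$ and $|v-m|\le b$,

$$\mathrm{kl}(p\Vert q)\le\frac{(p-q)^2}{q(1-q)}=\frac{(1-p)(v-m)^2}{m\,qv}\le\frac{(v-m)^2}{\epsilon b^2}\le\frac{|v-m|}{\epsilon b}.$$

Finally, $|v-m|\le L\lVert Y-\mu(X)\rVert$. ∎

## B. Additional Results

### B.1 Components fitted to the collected labels

Bets learned from the collected labels depend on earlier coins. Section 3.2 shows that two claims of Theorem 2.1 can then fail. The supermartingale claim survives, by the one-step argument that Csillag et al. (2025) use.

**Proposition B.1.** *Allow $e_i$ to depend on $(Z_{1:i-1},\xi_{1:i-1})$. If $(E_n)$ is a test supermartingale in $(\mathcal F_n)$, then so is $(E_n^{\mathrm{ppi}})$.*

*Proof.* Equation (3) and nonnegativity are unchanged. Adding the two lines of (3) gives $\mathbb E[e_i^{\mathrm{ppi}}\mid\mathcal F_{i-1},Z_i]=e_i(Y_i)$. Since $E_{i-1}>0$,

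$$\mathbb E[e_i^{\mathrm{ppi}}\mid\mathcal F_{i-1}]=\frac{\mathbb E[E_i\mid\mathcal F_{i-1}]}{E_{i-1}}\le1.$$

Multiply both sides by $E_{i-1}^{\mathrm{ppi}}$. ∎

### B.2 Randomized training and stopping

The models, collection rules and stopping time may also use a random seed that is independent of $(Z,U)$ and included in every $\mathcal F_n$. In the proof of Theorem A.1, condition on the seed together with $Z$ to obtain (4), and afterwards fix it together with $U$. Nothing else changes.
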